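\documentclass[journal]{IEEEtran}
\usepackage{mathtools,amssymb}
\usepackage{algorithm,algpseudocode}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\Lie}{\mathbf{L}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}

\title{A Short Proof of the Immersion Theorem for Linear Systems with Quadratic Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Berkane, Theodosis, Hamel and Dimarogonas immerses a linear time-invariant system with several quadratic outputs into a bilinear system with linear outputs, whose matrices come from an iterative algorithm. This note derives the theorem, with the same matrices, from one application of the chain rule to a column of quadratic forms. Two further short arguments complete the result. First, the number of auxiliary states is minimal among the global immersions of this form that keep the original state as part of the new one. Second, the algorithm can stall, but it can always be completed from a suitable initial basis, and it then needs no permutations.
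\end{abstract}

\section{Introduction}

\subsection{Motivation}
\IEEEPARstart{S}{ensors} that report a distance, a speed or an energy provide quadratic information about the state, which a Kalman filter cannot use directly. The basic model is
\begin{subequations}\label{sys}
\begin{align}
\dot x&=Ax+Bu,\\
y_h&=\tfrac12x^\top C_hx+d_h^\top x,\quad h=1,\ldots,q,
\end{align}
\end{subequations}
with $x\in\R^n$, $u\in\R^p$, constant coefficients and symmetric $C_h$. One remedy is to append functions of $x$ to the state so that the longer vector $z$ obeys
\begin{equation}\label{ext}
\dot z=\mathcal A(u)z+\mathcal Bu,\qquad y=\mathcal Cz.
\end{equation}
For a known input signal, \eqref{ext} is a linear time-varying (LTV) system, and an estimate of $z$ contains an estimate of $x$. Berkane, Theodosis, Hamel and Dimarogonas \cite[Theorem 3.2]{BTHD} gave such a construction for any number of outputs. Our aim is a simpler proof of their theorem.

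\subsection{Literature Review}
The link between immersions and finite-dimensional spaces of functions closed under Lie differentiation is classical, see Fliess and Kupka \cite{FK}, and \cite{KS} for a recent account in the Koopman setting. Lifting to monomials in order to linearize a polynomial output goes back at least to Brockett \cite{Bro}. These general results do not supply the particular block matrices of \cite{BTHD}.

For quadratic outputs, invariance under the Lyapunov operator $Q\mapsto QA+A^\top Q$ appears in Montenbruck, Zeng and Allg\"ower \cite{MZA}. Theodosis, Berkane and Dimarogonas \cite{TBD} treated one output whose Lie derivatives eventually vanish, and \cite[Theorem 3.1]{BTHD} removed that restriction.

The only proof of the multi-output theorem known to us is the one in \cite{BTHD}. It first derives the dynamics of all $n(n+1)/2$ quadratic monomials, using half-vectorization, the duplication matrix, its pseudo-inverse and six Kronecker product identities. An iterative algorithm then extracts a subsystem. The solvability of each step of the algorithm and the minimality of the result are asserted there without a separate proof.

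\subsection{Contributions}
We never form the dynamics of the monomials. We differentiate only the quadratic forms that are kept as states, by means of identity \eqref{key} below. Its scalar version is already used for one output in \cite{TBD} and \cite[Eq.~(12)]{BTHD}. Applied to a whole column, it proves the multi-output theorem in one paragraph, for every complete run of the algorithm.

We then prove the two accompanying assertions, neither of which is needed for that paragraph. Minimality holds among all global immersions into \eqref{ext} that keep $x$ as part of $z$, whether or not the added functions are quadratic. Solvability needs a correction, since the algorithm can stall even for a harmonic oscillator. We show that one suitable choice of basis gives all its iterates at once. The ideas behind these two arguments are, respectively, the observation space of \cite{FK} and the filtration underlying the Brunovsk\'y indices \cite{Bru,Fl}. No result from these or other references is assumed.

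\section{Notation}\label{sec:notation}
We write $\col(\cdot)$ for vertical stacking and allow empty blocks. The rank of a family of functions is the dimension of their real span. For a function $f$ on $\R^n$, its derivative along the free motion is
\[
(\Lie f)(x):=\tfrac{d}{dt}f(e^{tA}x)\big|_{t=0^+},
\]
whenever this exists. The operator $\Lie$ is linear and acts on columns entry by entry.

If $f$ is a column of quadratic forms $\frac12x^\top Q_jx$, with $Q_j$ symmetric, its Jacobian $f'(x)$ has rows $x^\top Q_j$. Hence $f'(x)v=f'(v)x$ for all $v\in\R^n$, and $(\Lie f)(x)=f'(x)Ax$ is again a column of quadratic forms.

The output of \eqref{sys} is $y=c(x)+Dx$, where $c$ has entries $c_h(x):=\frac12x^\top C_hx$ and $D$ has rows $d_h^\top$. Put $V_{-1}:=\{0\}$ and
\[
V_k:=\operatorname{span}\{\Lie^jc_h:\ 0\le j\le k,\ 1\le h\le q\}.
\]
The union $V$ of these spaces is $\Lie$-invariant and consists of quadratic forms, so that
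\[
r:=\dim V\le n(n+1)/2.
\]

An \emph{extension with $s$ auxiliary states} is a map $\phi(x)=\col(\psi(x),x)$, with $\psi:\R^n\to\R^s$, such that $z=\phi(x)$ satisfies one fixed system \eqref{ext} along all trajectories of \eqref{sys}, for every initial state and every piecewise continuous input. Such a map is injective, so it embeds \eqref{sys} into \eqref{ext}.

\section{Immersion into an LTV System}

\subsection{Single-Output Systems}
For any column $f$ of quadratic forms, the chain rule along \eqref{sys} gives
\begin{equation}\label{key}
\tfrac{d}{dt}f(x)=f'(x)(Ax+Bu)=(\Lie f)(x)+f'(Bu)\,x.
\end{equation}
The last term is bilinear in $u$ and $x$. Thus $\col(f(x),x)$ has dynamics of the form \eqref{ext} as soon as $\Lie f=Mf$ for a constant matrix $M$.

As an illustration, let $q=1$ and $c\ne0$. Take the first $m$ for which there is a relation $\Lie^mc=\sum_{k<m}\alpha_k\Lie^kc$. The entries of $f:=\col(\Lie^{m-1}c,\ldots,\Lie c,c)$ are independent, so $m\le n(n+1)/2$. Moreover $\Lie f=Mf$, where $M$ is the companion matrix with first row $(\alpha_{m-1},\ldots,\alpha_0)$. This is the immersion of \cite[Theorem 3.1]{BTHD}.

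\subsection{Multi-Output Systems}
Now let $q\ge1$ be arbitrary. Algorithm~\ref{alg} is the algorithm of \cite{BTHD}, with each row of coefficients written as the quadratic form that it represents. Appendix~\ref{app:dict} matches the symbols. We call a run \emph{complete} if it solves \eqref{rec} at every step and reaches the stopping test $p_m=0$.

\begin{algorithm}
\caption{The iteration of \cite{BTHD}, written for quadratic forms}\label{alg}
\begin{algorithmic}[1]
\State Choose a column $\xi_0$ whose $p_0$ entries are a basis of $V_0$, and write $c=F\xi_0$.
\For{$k=0,1,\ldots$}
\State Define $p_{k+1}$ by
\begin{equation}\label{rank}
p_0+\cdots+p_{k+1}=\rank(\xi_0,\ldots,\xi_k,\Lie\xi_k).
\end{equation}
\State Seek a permutation matrix $P_k$, a column $\xi_{k+1}$ of $p_{k+1}$ independent forms, and matrices $M_i^{(k)}$ with
\begin{equation}\label{rec}
P_k\Lie\xi_k=\begin{bmatrix}\xi_{k+1}\\ \sum_{i=0}^kM_i^{(k)}P_i\xi_i\end{bmatrix}.
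\end{equation}
\State If $p_{k+1}=0$, set $m:=k+1$ and stop.
\EndFor
\end{algorithmic}
\end{algorithm}

\emph{The immersion.} Given a complete run, let
\[
\eta:=\col(P_{m-1}\xi_{m-1},\ldots,P_0\xi_0).
\]
Since $\xi_k=P_k^\top(P_k\xi_k)$, the equations \eqref{rec}, stacked, read $\Lie\eta=M\eta$, where
\begin{gather}
M:=\begin{bmatrix}
\bar M_{m-1}^{(m-1)}&\bar M_{m-2}^{(m-1)}&\cdots&\bar M_0^{(m-1)}\\
\bar P_{m-1}&\bar M_{m-2}^{(m-2)}&\cdots&\bar M_0^{(m-2)}\\
&\ddots&\ddots&\vdots\\
0&&\bar P_1&\bar M_0^{(0)}
\end{bmatrix},\label{M}\\
\bar M_i^{(k)}:=\begin{bmatrix}0_{p_{k+1}\times p_i}\\M_i^{(k)}\end{bmatrix},\qquad
\bar P_k:=\begin{bmatrix}P_k^\top\\0_{(p_{k-1}-p_k)\times p_k}\end{bmatrix}.\notag
\end{gather}
By \eqref{key} with $f=\eta$, and because $y=F\xi_0(x)+Dx$, the vector $z:=\col(\eta(x),x)$ satisfies \eqref{ext} with
\begin{equation}\label{ABC}
\begin{gathered}
\mathcal A(u)=\begin{bmatrix}M&\eta'(Bu)\\0&A\end{bmatrix},\qquad
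\mathcal B=\begin{bmatrix}0\\B\end{bmatrix},\\
\mathcal C=\begin{bmatrix}0&\cdots&0&FP_0^\top&D\end{bmatrix}.
\end{gathered}
\end{equation}
This proves \cite[Theorem 3.2]{BTHD}.

\emph{The number of auxiliary states.} Every form that occurs in a run lies in $V$, so the right side of \eqref{rank} never exceeds $r$. Hence no run continues forever, and $\eta$ has at most $r$ entries. The reverse inequality is a case of the next lemma, proved in Appendix~\ref{app:min}.

\begin{lemma}\label{lem:min}
Every extension of \eqref{sys} has at least $r$ auxiliary states.
\end{lemma}

\emph{Existence of a complete run.} Let $\rho_k:=\dim(V_k/V_{k-1})$. These numbers sum to $r$, so they are eventually zero. The following lemma, proved in Appendix~\ref{app:basis}, provides the right starting point.

\begin{lemma}\label{lem:basis}
One has $\rho_0\ge\rho_1\ge\cdots$, and $V_0$ has a basis $f_1,\ldots,f_{\rho_0}$ with the following property. For every $k\ge0$, the forms $\Lie^kf_j$ with $j\le\rho_k$ are a basis of $V_k$ modulo $V_{k-1}$, and those with $j>\rho_k$ lie in $V_{k-1}$.
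\end{lemma}

With this basis, define all the iterates at once by
\begin{equation}\label{closed}
\xi_k:=\col(\Lie^kf_1,\ldots,\Lie^kf_{\rho_k}).
\end{equation}
The entries of $\xi_0,\ldots,\xi_k$ are then a basis of $V_k$. The first $\rho_{k+1}$ entries of $\Lie\xi_k$ make up $\xi_{k+1}$, and the others lie in $V_k$. Therefore \eqref{rank} and \eqref{rec} hold with $p_k=\rho_k$ and $P_k=I$, and the run stops at the first $m\ge1$ with $\rho_m=0$.

Together, the three steps give the following statement.

\begin{thm}\label{thm:main}
Let \eqref{sys} have constant coefficients and any number $q\ge1$ of outputs.
\begin{enumerate}
\item For every complete run of Algorithm~\ref{alg}, the map $x\mapsto\col(\eta(x),x)$ embeds \eqref{sys} into \eqref{ext}, with the matrices \eqref{M}--\eqref{ABC}.
\item This map has exactly $r\le n(n+1)/2$ auxiliary states. No extension, in the sense of Section~\ref{sec:notation}, has fewer.
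\item A complete run exists. One is given by \eqref{closed}, with every $P_k$ equal to the identity.
\end{enumerate}
\end{thm}

\begin{rem}
Minimality depends on keeping $x$ inside $z$. For $\dot x=0$ in $\R^2$ with $y=x_1+\frac12x_2^2$ one has $r=1$. Yet the nonlinear change of coordinates $z=\col(y,x_2)$ makes the system linear without adding a state.
\end{rem}

\begin{rem}
Since the matrices are those of \cite{BTHD}, the Kalman-type observer of \cite[Remark 3.2]{BTHD} applies unchanged, for bounded inputs that make \eqref{ext} uniformly observable. We prove nothing new about which inputs have this property.
\end{rem}

\textit{Example:} Take the oscillator $\dot x_1=x_2$, $\dot x_2=-x_1+u$, with its two energies $y_1=\frac12x_1^2$ and $y_2=\frac12x_2^2$ as outputs. The obvious choice $\xi_0=c$, $F=I$ gives $\Lie\xi_0=\col(x_1x_2,-x_1x_2)$ and $p_1=1$. Equation \eqref{rec} now requires one of these two entries to lie in $V_0=\operatorname{span}\{x_1^2,x_2^2\}$, and neither does. So the decomposition \cite[Eq.~(28)]{BTHD} need not exist for an arbitrary initial basis.

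The basis $f_1=c_1$, $f_2=c_1+c_2$ is as in Lemma~\ref{lem:basis}, since $\Lie f_1=x_1x_2$, $\Lie f_2=0$ and $\Lie^2f_1=-4f_1+2f_2$. With $z=\col(\Lie f_1,f_1,f_2,x_1,x_2)$, Theorem~\ref{thm:main} gives $y_1=z_2$, $y_2=z_3-z_2$ and
\[
\mathcal A(u)=\left[\begin{array}{ccc|cc}
0&-4&2&u&0\\
1&0&0&0&0\\
0&0&0&0&u\\\hline
0&0&0&0&1\\
0&0&0&-1&0
\end{array}\right].
\]

\section{Conclusion}
Read as a statement about quadratic forms, the recursion of \cite{BTHD} says that $\Lie\eta=M\eta$, and the chain rule turns this into the immersion theorem. The same viewpoint identifies $\dim V$ as the least number of auxiliary states in any extension that retains $x$. It also gives an initial basis from which the recursion is always solvable.

\appendices

\section{Proof of Lemma~\ref{lem:min}}\label{app:min}
Let $\phi$ be an extension with $s$ auxiliary states, and let $W$ be the span of its $n+s$ entries. Then $W$ contains all linear forms. Evaluating \eqref{ext} at $t=0$, with $u=0$ and an arbitrary initial state $x$, gives $\Lie\phi=\mathcal A(0)\phi$ and $c(x)=\mathcal C\phi(x)-Dx$. So $W$ is $\Lie$-invariant and contains $V_0$, and hence it contains $V$. Since no nonzero quadratic form is linear, $n+s\ge\dim W\ge n+r$. \hfill$\blacksquare$

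\section{Proof of Lemma~\ref{lem:basis}}\label{app:basis}
The map $V_0\to V_k/V_{k-1}$ induced by $\Lie^k$ is onto, so its kernel $K_k$ has dimension $\rho_0-\rho_k$. From $\Lie V_{k-1}\subseteq V_k$ we get $K_k\subseteq K_{k+1}$, and thus $\rho_k\ge\rho_{k+1}$. Build a basis of $V_0$ by successive extension through $K_0\subseteq K_1\subseteq\cdots\subseteq V_0$, and number it in reverse order. Its last $\rho_0-\rho_k$ members span $K_k$, so its first $\rho_k$ members are mapped to a basis of $V_k/V_{k-1}$. \hfill$\blacksquare$

\section{Agreement with the Original Notation}\label{app:dict}
This appendix checks that our formulas are those printed in \cite{BTHD}. The proof of Theorem~\ref{thm:main} does not use it. Let $D_n$ be the duplication matrix, defined by $D_n\operatorname{vech}(X)=\operatorname{vec}(X)$ for symmetric $X$. The symbols of \cite{BTHD} are
\begin{align*}
x^{[2]}&=D_n^\top(x\otimes x),\\
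\bar A&=D_n^\top(A\otimes I+I\otimes A)D_n(D_n^\top D_n)^{-1},\\
\bar U&=D_n^\top(Bu\otimes I+I\otimes Bu).
\end{align*}
The entries $x_i^2$ and $2x_ix_j$ ($i<j$) of $x^{[2]}$ are a basis of the quadratic forms. So $\bar L\mapsto f:=\bar Lx^{[2]}$ is a rank-preserving linear bijection from coefficient matrices to columns of forms. By the product rule, $f'(v)=\bar LD_n^\top(v\otimes I+I\otimes v)$. Also $D_n(D_n^\top D_n)^{-1}x^{[2]}=x\otimes x$, because $x\otimes x=D_n\operatorname{vech}(xx^\top)$. Hence
\[
f'(Bu)=\bar L\bar U,\qquad \Lie f=\bar L\bar Ax^{[2]}.
\]
With $c=\bar Cx^{[2]}$ and $\xi_k=\bar L_kx^{[2]}$, the relation $c=F\xi_0$ is the rank factorization $\bar C=F\bar L_0$. Equations \eqref{rank}--\eqref{rec} are \cite[Eqs.~(30)--(31)]{BTHD} with the index shifted by one. The blocks of $\eta'(Bu)$ are $P_k\bar L_k\bar U$, so \eqref{M}--\eqref{ABC} are \cite[Eqs.~(35)--(37)]{BTHD}. The block printed there as $M_0^{(0)}$ must be read as $\bar M_0^{(0)}$ for the sizes to agree.

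\begin{thebibliography}{9}

\bibitem{BTHD}
S.~Berkane, D.~Theodosis, T.~Hamel, and D.~V. Dimarogonas, ``State estimation for linear systems with quadratic outputs,'' arXiv:2312.10684, 2023.

\bibitem{Bro}
R.~W. Brockett, ``On the algebraic structure of bilinear systems,'' in \emph{Theory and Applications of Variable Structure Systems}, R.~R. Mohler and A.~Ruberti, Eds. Academic Press, 1972, pp. 153--168.

\bibitem{Bru}
P.~Brunovsk\'y, ``A classification of linear controllable systems,'' \emph{Kybernetika}, vol.~6, pp. 173--188, 1970.

\bibitem{Fl}
M.~Fliess, ``Some remarks on the Brunovsky canonical form,'' \emph{Kybernetika}, vol.~29, no.~5, pp. 417--422, 1993.

\bibitem{FK}
M.~Fliess and I.~Kupka, ``A finiteness criterion for nonlinear input-output differential systems,'' \emph{SIAM J. Control Optim.}, vol.~21, pp. 721--728, 1983.

\bibitem{KS}
N.~Katayama and Y.~Susuki, ``On Lie-algebraic conditions for finite-dimensional Koopman bilinear embeddings of control-affine systems,'' arXiv:2611.20438, 2026.

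\bibitem{MZA}
J.~M. Montenbruck, S.~Zeng, and F.~Allg\"ower, ``Linear systems with quadratic outputs,'' in \emph{Proc. American Control Conference}, 2017, pp. 1030--1034.

\bibitem{TBD}
D.~Theodosis, S.~Berkane, and D.~V. Dimarogonas, ``State estimation for a class of linear systems with quadratic output,'' \emph{IFAC-PapersOnLine}, vol.~54, pp. 261--266, 2021, arXiv:2006.02688.

\end{thebibliography}

\end{document}
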